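# Minimax Embeddings of Conditional Distributions over Symmetric Convex Classes with Applications to Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional embeddings are usually estimated by a weighted sum of output features, on the assumption that conditional expectations lie in a reproducing kernel Hilbert space (RKHS). We replace that space by an *arbitrary* symmetric convex class of functions. For output kernels such as the Gaussian kernel on $\mathbb R^q$, we determine the distribution-free minimax risk up to universal constants. The risk is governed by the Euclidean balls that the class can interpolate, and it is attained by ridge regression with a kernel computed from the class and the inputs alone. For a general bounded, nonconstant output kernel, weighted sums are rate optimal over all such classes containing the function 1 if and only if the set of output features is not totally bounded. For a known input distribution and the least favorable output kernel, we find the exact minimax risk at every sample size. We apply the theory to multi-step prediction and to learning from a single trajectory.

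## 1. Introduction

Kernel embeddings represent a distribution by a point in an RKHS. Song, Huang, Smola and Fukumizu (2009) carried this idea over to conditional distributions. Their estimate has the form

$$\hat\mu(x)=\sum_{i=1}^m\beta_i(x)\,\phi(y_i),\tag{1}$$

with ridge regression weights that depend only on the inputs. It rests on the assumption that $\mathbb E[g(Y)|X]$ lies in an input RKHS for every $g$ in the output RKHS. They note that this assumption can fail, and that conditioning appears to make estimation harder.

This leaves two questions. How hard is the problem when the conditional expectations have some other kind of regularity? Should (1) then be abandoned? Scalar regression suggests that it should. For functions of bounded variation and for neural network classes, estimators that are linear in the responses lose a polynomial factor (Donoho & Johnstone, 1998; Parhi & Nowak, 2023).

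In this paper we show that conditional distributions behave differently when the output kernel is rich enough. The assumption constrains all test functions $g$ at once, so the conditional expectations fill an ellipsoid inside the class. The matrices describing such ellipsoids form a convex set, and its least favorable element supplies an optimal kernel.

Our main contributions are the following. Each applies to an arbitrary symmetric convex class $\mathcal B$, with error measured in mean squared RKHS norm.

1. We show that the distribution-free minimax risk lies between $\rho_m/24$ and $32\rho_m$, where $\rho_m=\max_{d\le m}\min(\gamma_d^2,d/m)$ and $\gamma_d$ is the radius of the largest Euclidean ball that $\mathcal B$ interpolates on $d$ points. One ridge estimate gives the upper bound for all output kernels bounded by 1. The lower bound holds for the Gaussian and Matérn kernels on $\mathbb R^q$, among others.
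2. We identify the nonconstant output kernels for which (1) is rate optimal over every class containing the function 1. They are exactly those whose feature set is not totally bounded.
3. For a known input distribution and the least favorable output kernel, we give the exact minimax risk, and show that ridge estimates come arbitrarily close to it.
4. For dynamical systems that preserve $\mathcal B$, we show that the root mean squared error of the learned sum rule grows at most linearly in the horizon, given fresh stationary transitions for each step. We also characterize the classes that can be learned from an arbitrarily dependent sequence, uniformly over output kernels.

## 2. Hilbert Space Embedding

Let $X$ and $Y$ take values in standard Borel spaces $\mathcal X$ and $\mathcal Y$. An *output kernel* is a measurable kernel $l$ on $\mathcal Y$ with $l(y,y)\le1$ and a separable RKHS $\mathcal G$. Its feature map is $\phi$. Every measurable map into the unit ball of a separable Hilbert space defines such a kernel, and may play the role of $\phi$ below. The conditional embedding is

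$$\mu(x):=\mu_{Y|x}=\mathbb E[\phi(Y)|X=x],\qquad \langle g,\mu(x)\rangle=\mathbb E[g(Y)|X=x].$$

**Regularity.** A *class* is a nonempty convex set $\mathcal B=-\mathcal B$ of real functions on $\mathcal X$. For $\mathbf x\in\mathcal X^n$ and $a\in\mathbb R^n$, put

$$h_{\mathbf x}(a):=\sup_{f\in\mathcal B}\sum_i a_if(x_i).$$

We assume throughout that this is finite and measurable in $\mathbf x$.

**Definition 1** *A measurable map $\nu$ from $\mathcal X$ into the unit ball of a Hilbert space is* regular *on $\mathcal X_0\subseteq\mathcal X$ if, whenever $\|g\|\le1$, the function $\langle g,\nu(\cdot)\rangle$ agrees on $\mathcal X_0$ with a member of $\mathcal B$. We call $\nu$ regular if this holds on a set containing $X$ almost surely. A law of $(X,Y)$ is regular if $\mu$ is.*

When $\mathcal B$ is a ball in an RKHS, this is the assumption of Song et al. (2009) with an explicit norm bound.

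**Risk.** An estimator $\hat\mu$ is built from $m$ i.i.d. pairs. Its risk is $\mathbb E\|\hat\mu(X)-\mu(X)\|^2$, where $X$ is a fresh input. Let $R_m(\mathcal B,l)$ be the infimum over all estimators of the worst risk over regular laws. No restriction is placed on the law of $X$. Let $R_m^{\rm lin}(\mathcal B,l)$ be the same infimum over *linear* estimators, that is, those of the form (1) with weights depending only on $x,X_1,\dots,X_m$.

**Definition 2** *An output kernel is* noncompact *if $\phi(\mathcal Y)$ is not totally bounded. It is* vanishing *if there are points $y_j$ with $l(y_j,y_j)=1$ and $l(y_j,y)\to0$ for every $y$.*

Vanishing kernels are noncompact, since the unit vectors $\phi(y_j)$ converge weakly to zero. The Gaussian, Laplace and Matérn kernels on $\mathbb R^q$ are vanishing for every $q\ge1$. So is the delta kernel on an infinite set, such as a set of strings or graphs.

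## 3. Estimating Conditional Embeddings

In this section we determine the minimax risk. We first introduce the quantity that governs it.

**Definition 3** *The* ball radii *and the* rate *of $\mathcal B$ are*

$$\gamma_d:=\sup_{\mathbf x\in\mathcal X^d}\ \min_{\|a\|_2=1}h_{\mathbf x}(a),\qquad \rho_m:=\max_{1\le d\le m}\min\Big(\gamma_d^2,\frac dm\Big).$$

The radii are nonincreasing in $d$. By the separation theorem, $\gamma_d$ is the supremum of those $\gamma$ for which there are points $x_1,\dots,x_d$ such that every $v\in\mathbb R^d$ with $\|v\|_2\le\gamma$ equals $(f(x_i))_i$ for some $f\in\mathcal B$. With a cube in place of the ball, this would be fat-shattering (Alon et al., 1997).

**Admissible matrices.** For $\mathbf x\in\mathcal X^n$, define the compact convex set

$$\mathcal K(\mathbf x):=\{K\succeq0:\ K_{ii}\le1\text{ for all }i,\quad a^\top Ka\le h_{\mathbf x}(a)^2\text{ for all }a\}.$$

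If $\nu$ is regular on a set containing the $x_i$, then the Gram matrix of the $\nu(x_i)$ belongs to $\mathcal K(\mathbf x)$, because

$$\Big\|\sum_ia_i\nu(x_i)\Big\|=\sup_{\|g\|\le1}\sum_ia_i\langle g,\nu(x_i)\rangle\le h_{\mathbf x}(a).\tag{2}$$

We bound the spectra of these matrices using the restricted invertibility theorem of Bourgain and Tzafriri (1987). We need the following form (Spielman & Srivastava, 2012, Theorem 2 with $\epsilon=1/2$): a nonzero $n\times n$ matrix $W\succeq0$ has a principal submatrix of size at least $\lfloor\operatorname{tr}W/(4\|W\|)\rfloor$ whose eigenvalues are all at least $\operatorname{tr}W/(4n)$.

**Lemma 4** *Let $\mathbf x\in\mathcal X^n$, and let $K\in\mathcal K(\mathbf x)$ have eigenvalues $\lambda_j$. For every integer $D\ge1$,*

$$\frac1n\sum_j\min\Big(\lambda_j,\frac nD\Big)\le8\rho_D.$$

**Proof** Call the left side $\epsilon$. We have $\epsilon\le1$ and may assume $\epsilon>0$. Let $W\preceq K$ be obtained by truncating the eigenvalues at $n/D$. Then $\operatorname{tr}W=n\epsilon$ and $\operatorname{tr}W/\|W\|\ge D\epsilon$.

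If $D\epsilon\ge4$, restricted invertibility gives a principal submatrix of $W$ of size $d=\lfloor D\epsilon/4\rfloor$ with eigenvalues at least $\epsilon/4$. Otherwise the largest diagonal entry is such a submatrix, with $d=1$. In both cases $D\epsilon/8\le d\le D$.

Every unit vector $a$ supported on these $d$ indices satisfies $h_{\mathbf x}(a)^2\ge a^\top Wa\ge\epsilon/4$. Hence $\gamma_d^2\ge\epsilon/4$ and $\rho_D\ge\epsilon/8$. ■

**Algorithm.** We run ridge regression with the admissible matrix of *largest* effective dimension $N(K):=\operatorname{tr}K(K+I)^{-1}$.

> **Algorithm 1** Ridge regression with the least favorable kernel
>
> **Input:** pairs $(x_i,y_i)_{i=1}^m$ and a query $x_0$.
>
> 1. Compute $K^*=\operatorname{argmax}\{N(K):K\in\mathcal K(x_0,\dots,x_m)\}$.
> 2. Compute $\beta=(K^*_{1:m,1:m}+I)^{-1}K^*_{1:m,0}$.
> 3. Return $\hat\mu(x_0)=\sum_{i=1}^m\beta_i\phi(y_i)$.

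The function $N(K)=\operatorname{tr}(I-(K+I)^{-1})$ is strictly concave. Thus $K^*$ is unique, and permuting the inputs permutes its rows and columns. It is measurable in the inputs, being the limit of the maximizers obtained by imposing the constraints for rational $a$ one after another.

**Theorem 5** *For every class, output kernel and regular law, Algorithm 1 has risk at most $32\rho_m$. For an arbitrary law, its risk is at most $64\rho_m+8\inf_\nu\mathbb E\|\mu(X)-\nu(X)\|^2$, where $\nu$ ranges over regular maps into $\mathcal G$.*

**Proof** Take $n=m+1$ i.i.d. pairs indexed by $0,\dots,m$, and condition on the inputs. Put

$$A=(K^*+I)^{-1},\qquad S=I-A,\qquad \mu_i=\mu(X_i),\qquad \xi_i=\phi(Y_i)-\mu_i.$$

The $\xi_i$ are independent and centered, with $\mathbb E\|\xi_i\|^2\le1$.

The derivative of $N$ at $K^*$ in the direction $\Delta$ is $\operatorname{tr}(A\Delta A)$. Optimality over the convex set $\mathcal K(\mathbf x)$ therefore gives $\operatorname{tr}(AKA)\le\operatorname{tr}(AK^*A)$ for every admissible $K$. Moreover, $AK^*A+S^2=S$ and $\lambda/(1+\lambda)\le\min(\lambda,n/m)$. Lemma 4 with $D=m$ now yields

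$$\operatorname{tr}(AKA)+\operatorname{tr}S^2\le N(K^*)\le8n\rho_m\qquad\text{for all }K\in\mathcal K(\mathbf x).\tag{3}$$

Let $\hat\mu_{-i}$ be the output of the algorithm when $X_i$ is the query and the other $m$ pairs are the data. By block inversion, its weights are $-A_{ij}/A_{ii}=S_{ij}/A_{ii}$ for $j\ne i$. Hence

$$\hat\mu_{-i}-\mu_i=\frac1{A_{ii}}\Big(-\sum_jA_{ij}\mu_j+\sum_{j\ne i}S_{ij}\xi_j\Big).$$

Also $A_{ii}\ge1/(1+K^*_{ii})\ge1/2$. Writing $K_\mu$ for the Gram matrix of the $\mu_i$, we obtain

$$\sum_i\mathbb E\|\hat\mu_{-i}-\mu_i\|^2\le4\big(\operatorname{tr}(AK_\mu A)+\operatorname{tr}S^2\big).$$

For a regular law, this is at most $32n\rho_m$ by (2) and (3). After averaging over the inputs, each of the $n$ terms on the left equals the risk.

For an arbitrary law, $\|A\|\le1$ gives $\operatorname{tr}(AK_\mu A)\le2\operatorname{tr}(AK_\nu A)+2\sum_i\|\mu_i-\nu(X_i)\|^2$. Applying (3) to $K_\nu$ proves the second claim. ■

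We next show that no estimator, linear or otherwise, improves on this rate.

**Theorem 6** *If $l$ is vanishing, then for every class $\mathcal B$ and every $m\ge1$,*

$$\frac{\rho_m}{24}\le R_m(\mathcal B,l)\le R^{\rm lin}_m(\mathcal B,l)\le32\rho_m.$$

*If $l$ is noncompact, the same holds for every class containing the function 1, with $1/24$ replaced by a positive constant depending only on $l$.*

**Proof** Only the lower bound remains. Choose a separated sequence $\phi(y_j)$. Along a subsequence it converges weakly to some $w$, and the vectors $e_j=\phi(y_j)-w$ satisfy $\|e_j\|^2\to\kappa>0$. Then $\|w\|^2+\kappa\le1$. For a vanishing kernel we can take $w=0$ and $\kappa=1$.

Since $e_j\to0$ weakly, a further subsequence satisfies $|\|e_j\|^2-\kappa|\le\kappa/4$ and $\sum_{k\ne j}|\langle e_j,e_k\rangle|\le\kappa/4$ for all $j$. Therefore

$$\frac\kappa2\|b\|_2^2\le\Big\|\sum_jb_je_j\Big\|^2\le2\kappa\|b\|_2^2.\tag{4}$$

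Fix $d\le m$ and $\gamma>0$ with $\gamma^2<\min(\gamma_d^2,d/m)$. Take points $x_1,\dots,x_d$ on which $\mathcal B$ interpolates the ball of radius $\gamma$. They are necessarily distinct. Put

$$\delta=(1-\|w\|)\gamma,\qquad J=\lceil2/\delta^2\rceil\le3/\delta^2.$$

Relabel $2dJ$ terms of the sequence as $y_{i,j,\pm}$, with $i\le d$ and $j\le J$. For signs $\sigma=(\sigma_{ij})$, define a law by drawing $(i,j)$ uniformly and setting $(X,Y)=(x_i,y_{i,j,\sigma_{ij}})$. Then

$$\mu(x_i)=w+\frac1J\sum_je_{i,j,\sigma_{ij}}.$$

We check that this law is regular. For a unit vector $a$, (4) gives $\|\sum_ia_i(\mu(x_i)-w)\|^2\le2\kappa/J\le\delta^2$. Hence, for $\|g\|\le1$,

$$(\langle g,\mu(x_i)\rangle)_i=\langle g,w\rangle\mathbf 1+(1-\|w\|)v\quad\text{with }\|v\|_2\le\gamma.$$

By convexity and symmetry, $\mathcal B$ interpolates this vector if $w=0$ or $1\in\mathcal B$.

Now draw $\sigma$ uniformly. The signs of the pairs $(i,j)$ absent from the sample remain independent and uniform given the sample. A given pair is absent with probability at least $1-m/(dJ)\ge1/2$. Each absent pair contributes

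$$\frac{\|e_{i,j,+}-e_{i,j,-}\|^2}{4J^2}\ge\frac{\kappa}{4J^2}$$

to the posterior variance of $\mu(x_i)$. The Bayes risk is therefore at least $\kappa/(8J)\ge\kappa(1-\|w\|)^2\gamma^2/24$. Taking the supremum over $d$ and $\gamma$ completes the proof. ■

**Sample complexity.** Let $\dim_\gamma\mathcal B$ be the number of $d$ with $\gamma_d>\gamma$. For $0<\epsilon<1$, we have $\rho_m\le\epsilon$ exactly when $\dim_{\sqrt\epsilon}\mathcal B\le m\epsilon$. For a vanishing kernel, the sample size $m(\epsilon)$ needed for minimax risk $\epsilon<1/24$ thus satisfies

$$\frac{\dim_{\sqrt{24\epsilon}}\mathcal B}{24\epsilon}\le m(\epsilon)\le1+\frac{32\dim_{\sqrt{\epsilon/32}}\mathcal B}{\epsilon}.$$

There are no logarithmic factors and no growth conditions on the dimension.

**Bounded output domains.** If $\rho_m\ge1/m$, we may take $d=\lceil m\rho_m\rceil$ and $\gamma^2$ just below $\rho_m$ in the proof, so that $2dJ\le13m$. The bound $\rho_m/24$ then needs only $13m$ responses whose Gram matrix has spectrum in $[1/2,2]$. For the kernel $e^{-\|y-y'\|^2}$ on $[0,1]^q$, a binary code of distance $q/4$ supplies them once $q\ge C\log(2m)$.

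## 4. Optimality of Weighted Sums

We now sharpen Theorem 6 in two directions. We show that its condition on the kernel is necessary, and we give a setting in which no constant is lost.

**Which output kernels?**

**Theorem 7** *Let $l$ be a nonconstant output kernel. Then $R_m^{\rm lin}(\mathcal B,l)=O(R_m(\mathcal B,l))$ for every input space and every class containing the function 1 if and only if $l$ is noncompact.*

**Proof** Theorem 6 gives one direction. For the other, suppose that $\phi(\mathcal Y)$ is totally bounded. Let $\mathcal B$ consist of the functions on $[0,1]$ whose supremum norm and total variation are both at most 1. We show that $R_m=o(m^{-1/2})$, whereas $R^{\rm lin}_m\ge cm^{-1/2}$.

*A nonlinear estimator.* Alternating signs along sorted points show that $\gamma_d^2\le4/d$. Given $\epsilon>0$, choose an orthogonal projection $\Pi$ of finite rank $D$ with $\|(I-\Pi)\phi(y)\|\le\epsilon$ for all $y$. Apply Theorem 5 to the feature map $(I-\Pi)\phi/\epsilon$ and the class $\mathcal B/\epsilon$. This estimates $(I-\Pi)\mu$ with risk at most

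$$32\max_d\min(4/d,\ \epsilon^2d/m)\le64\epsilon\,m^{-1/2}.$$

Each of the $D$ coordinates of $\Pi\mu$ is a scalar regression function in $\mathcal B$, with bounded responses. The $L_2$ entropy of $\mathcal B$ at scale $\delta$ is $O(1/\delta)$, uniformly over probability measures (van der Vaart & Wellner, 1996, Theorem 2.7.5). A bounded class with this entropy admits an estimator with risk $O(m^{-2/3})$, uniformly over input laws (Rakhlin et al., 2017). Thus $R_m\le64\epsilon m^{-1/2}+CDm^{-2/3}$, and $\epsilon$ was arbitrary.

*Linear estimators.* Choose $y_\pm$ with $\phi(y_\pm)=w\pm u$ and $u\ne0$. Let $X$ be uniform on $d=\lceil\sqrt m\rceil$ points. Let $Y=y_Z$, where $Z=\pm1$ has conditional mean $f(X)$. Take $f$ to be $\pm\frac12$ times the indicator of one of the $d$ points, with sign and point chosen uniformly. All these laws are regular.

The error of a linear estimator is

$$\Big(\sum_i\beta_i-1\Big)w+\Big(\sum_i\beta_iZ_i-f(X)\Big)u.$$

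Given the inputs, the first term is fixed and the second is centered. Let $n_X$ be the number of training inputs equal to $X$, and let $b$ be the sum of their weights. Splitting the second term into bias and noise, we find that the conditional Bayes risk is at least

$$\|u\|^2\Big(\frac{(1-b)^2}{4d}+\frac34\sum_i\beta_i^2\Big)\ge\frac{\|u\|^2}{4(d+n_X)},$$

where we used $b^2\le n_X\sum_i\beta_i^2$. Since $\mathbb En_X=m/d$, Jensen's inequality gives $R_m^{\rm lin}\ge\|u\|^2/(12\sqrt m)$. ■

**The exact risk.** Fix the law $\pi$ of $X$. Let $R_m(\mathcal B,l,\pi)$ be the minimax risk over regular laws with this marginal. Let $\mathcal K_\pi$ be the set of kernels $k(x,x')=\langle\nu(x),\nu(x')\rangle$ with $\nu:\mathcal X\to\ell_2$ regular.

For $k\in\mathcal K_\pi$, put $k_X=(k(X_i,X))_{i\le m}$. Let $G_k$ be the Gram matrix of $X_1,\dots,X_m$ with its diagonal replaced by ones. In other words, the $i$th input receives the ridge penalty $1-k(X_i,X_i)$. When $\sup_xk(x,x)<1$, the matrix $G_k$ is invertible, and we define

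$$\beta_k:=G_k^{-1}k_X,\qquad V(k):=\mathbb E\big[k(X,X)-k_X^\top G_k^{-1}k_X\big].$$

Let $V_m$ be the supremum of $V(k)$ over these kernels.

**Theorem 8** *For every class $\mathcal B$, input law $\pi$ and sample size $m$,*

$$\max_lR_m(\mathcal B,l,\pi)=V_m.$$

*The maximum is attained by the linear kernel on the unit ball of $\ell_2$. For every $\eta>0$, there is a single $k\in\mathcal K_\pi$ whose weights $\beta_k$ have risk at most $V_m+\eta$ for all output kernels and all regular laws with marginal $\pi$.*

**Proof** *Convexity.* Given regular maps $\nu_0$ and $\nu_1$, consider the concatenation $\nu=(\sqrt{1-t}\,\nu_0,\sqrt t\,\nu_1)$. For $g=(g_0,g_1)$ of norm at most 1, we have $\langle g,\nu\rangle=c_0f_0+c_1f_1$ on a fixed set of full measure, where $f_0,f_1\in\mathcal B$ and

$$c_0+c_1=\sqrt{1-t}\,\|g_0\|+\sqrt t\,\|g_1\|\le1.$$

So $\nu$ is regular. Hence $\mathcal K_\pi$ is convex, and it contains zero.

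*Upper bound.* Under a regular law with $k=\langle\mu(\cdot),\mu(\cdot)\rangle$, bounded weights $\beta$ have risk at most

$$Q(\beta,k):=\mathbb E\big[k(X,X)-2\beta^\top k_X+\beta^\top G_k\beta\big].$$

This expression is affine in $k$, and $Q(\beta,0)\ge0$. Therefore $Q(\beta,k)\le Q(\beta,\theta k)/\theta$ for $0<\theta<1$.

For $k$ in the convex set $\theta\mathcal K_\pi$, we have $G_k\succeq(1-\theta)I$. The weights $\beta_k$ minimize $Q(\cdot,k)$, with value $V(k)$. They are bounded and Lipschitz in the kernel values, with constants depending only on $m$ and $\theta$.

Let $v\le V_m$ be the supremum of $V$ over $\theta\mathcal K_\pi$. Given $0<t<1$, choose $k_0$ in this set with $V(k_0)\ge v-t^2$. For any $k\in\theta\mathcal K_\pi$, put $k_t=(1-t)k_0+tk$. Then, with $C=C(m,\theta)$,

$$\begin{aligned}v\ge V(k_t)&=(1-t)\,Q(\beta_{k_t},k_0)+t\,Q(\beta_{k_t},k)\\&\ge(1-t)(v-t^2)+t\big(Q(\beta_{k_0},k)-Ct\big).\end{aligned}$$

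Thus $Q(\beta_{k_0},k)\le v+(C+1)t$. The worst risk of $\beta_{k_0}$ is therefore at most $(V_m+(C+1)t)/\theta$. Take $\theta$ close to 1, and then $t$ small.

*Lower bound.* Let $l$ be the linear kernel on the unit ball of $\ell_2$. Fix $k\in\mathcal K_\pi$ with $\sup_xk(x,x)<1$, and let $\nu$ be its map. We show that the minimax risk is at least $V(k)$. Truncating coordinates preserves regularity, so by dominated convergence we may assume that $\nu$ takes values in some $\mathbb R^r$.

For $q>r$, draw a uniformly random isometry $U:\mathbb R^r\to\mathbb R^q\subset\ell_2$. Given $U$, let

$$Y=U\nu(X)+\sqrt{1-\|\nu(X)\|^2}\;Z,$$

where $Z$ is independent of $X$ and uniform on the unit sphere of $(\operatorname{range}U)^\perp\subset\mathbb R^q$. This law is regular, and the target is $\zeta=U\nu(X)$.

Given all the inputs, the joint law of $(\zeta,Y_1,\dots,Y_m)$ is invariant under orthogonal maps of $\mathbb R^q$. Let $H$ be the span of the $Y_i$. Let $F_H$ be the reflection that fixes $H$ and negates $H^\perp$. Replacing $\zeta$ by $F_H\zeta$ preserves the joint law. Indeed, both laws are orthogonally invariant, and applying an independent Haar orthogonal map to either tuple gives the same distribution. Every estimator thus satisfies

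$$\mathbb E\|\hat\mu(X)-\zeta\|^2=\tfrac12\mathbb E\big[\|\hat\mu(X)-\zeta\|^2+\|\hat\mu(X)-F_H\zeta\|^2\big]\ge\mathbb E\operatorname{dist}(\zeta,H)^2.$$

We have $\|\zeta\|^2=k(X,X)$ and $\langle\zeta,Y_i\rangle=k(X,X_i)$. For $i\neq j$ we have $\mathbb E\langle Z_i,Z_j\rangle^2=1/(q-r)$, so the Gram matrix of the $Y_i$ tends to $G_k$ in probability as $q\to\infty$. Since $G_k$ is uniformly invertible and the distance is bounded, the right side tends to $V(k)$. ■

## 5. Application: Dynamical Systems

Inference in a dynamical system requires learned operators to be applied repeatedly, and often to be learned from dependent data. We treat these two issues in turn.

**Prediction in Hilbert space.** Let $s^0,s^1,\dots$ be a Markov chain on $\mathcal X=\mathcal Y$ with transition operator $P$ and stationary law $\pi$. Put $F_r(x)=\mathbb E[\phi(s^r)|s^0=x]$. The sum rule reads $F_r=PF_{r-1}$, with $F_0=\phi$. If $P$ maps both $\mathcal B$ and the unit ball of $\mathcal G$ into $\mathcal B$, then $F_r$ is regular for every $r\ge1$. No invariant RKHS is needed.

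Given $m$ transitions $(x_j,y_j)$ and a query $x_0$, define

$$(\hat PF)(x_0):=\sum_{j=1}^mS_{0j}F(y_j),\qquad S=K^*(K^*+I)^{-1}.$$

These are the weights of Algorithm 1 multiplied by $A_{00}\in[1/2,1]$.

**Theorem 9** *Suppose that $F_1,\dots,F_t$ are regular under $\pi$. Build $\hat P_1,\dots,\hat P_t$ from independent batches, each consisting of $m$ independent stationary transitions. Then, for $X\sim\pi$,*

$$\big(\mathbb E\|(\hat P_t\cdots\hat P_1\phi)(X)-F_t(X)\|^2\big)^{1/2}\le4t\sqrt{\rho_m}.$$

**Proof** Both $S$ and its diagonal part lie between $0$ and $I$. Their difference $S^\circ$ therefore has norm at most 1. For a fixed $F$, exchangeability of $n=m+1$ transitions and stationarity give

$$\mathbb E\|\hat PF(X)\|^2=\frac1n\,\mathbb E\sum_i\Big\|\sum_jS^\circ_{ij}F(Y_j)\Big\|^2\le\int\|F\|^2d\pi.\tag{5}$$

Next use the notation of Theorem 5 with the feature map $F_{r-1}$, so that $\mu=F_r$. The $i$th leave-one-out error is now

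$$-\sum_jA_{ij}\mu_j-S_{ii}\mu_i+\sum_{j\ne i}S_{ij}\xi_j.$$

Given the inputs, the expected squared norms sum to at most $2\operatorname{tr}(AK_\mu A)+2\operatorname{tr}S^2$. By (3),

$$\mathbb E\|\hat P_rF_{r-1}(X)-F_r(X)\|^2\le16\rho_m.\tag{6}$$

Finally, put $\hat F_r=\hat P_r\cdots\hat P_1\phi$ and write

$$\hat F_r-F_r=\hat P_r(\hat F_{r-1}-F_{r-1})+(\hat P_rF_{r-1}-F_r).$$

Since $\hat F_{r-1}$ is independent of batch $r$, (5) and (6) show that each step adds at most $4\sqrt{\rho_m}$ to the root mean squared error. ■

**Learning from one trajectory.** Call a process $(X_t,Y_t)_{t\le T}$ regular if

$$\mathbb E[\phi(Y_t)\mid X_{1:t},Y_{1:t-1}]=\mu(X_t),$$

where $\mu$ is regular on a set that almost surely contains every $X_t$. We assume neither stationarity nor mixing. In a hidden Markov model with observations $o^t$, the displayed identity holds with $X_t=(s^t,o^{t+1})$ and $Y_t=s^{t+1}$. This is the embedding from which Song et al. (2009) build their approximate filter.

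A forecaster computes $\hat\mu_t$ from $X_{1:t}$ and $Y_{1:t-1}$. Let $R_T^{\rm seq}(\mathcal B,l)$ be the minimax value of $\frac1T\sum_t\mathbb E\|\hat\mu_t-\mu(X_t)\|^2$ over regular processes. Let $r_T$ be its value in the scalar problem, where $\mathcal Y=[-1,1]$ and $l(y,y')=yy'$.

We run a scalar forecaster along each dominant direction of the responses. The directions are found by online principal component analysis, in the manner of Karnin and Liberty (2015).

> **Algorithm 2** Forecasting along a trajectory
>
> **Input:** an integer $1\le D\le T$ and a scalar forecaster. Put $\Lambda=T/D$, and start with an empty list of directions $u_j$. In round $t$:
>
> 1. Let $\Pi_t$ project onto the orthogonal complement of the listed directions.
> 2. Predict $\hat\mu_t=\sum_j\hat z_{j,t}u_j$, where $\hat z_{j,t}$ is the scalar forecast for $u_j$.
> 3. Observe $Y_t$, pass $\langle u_j,\phi(Y_t)\rangle$ to forecaster $j$, and form $C_t=\sum_{i\le t}\phi(Y_i)\otimes\phi(Y_i)$.
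> 4. If $\|\Pi_tC_t\Pi_t\|>\Lambda$, append a top unit eigenvector to the list and start a forecaster for it.

**Theorem 10** *For every class $\mathcal B$ and horizon $T$,*

$$\max\Big(r_T,\frac{\rho_T}{24}\Big)\le\sup_lR_T^{\rm seq}(\mathcal B,l)\le\min_{1\le D\le T}\big(Dr_T+7\sqrt{\rho_D}\big).$$

*Hence $\sup_lR_T^{\rm seq}(\mathcal B,l)\to0$ if and only if $r_T\to0$ and $\gamma_d\to0$.*

**Proof** The scalar problem is a special case. For a vanishing kernel and i.i.d. data, the prior of Theorem 6 with $m=T$ bounds the error in every round. This proves the left inequality.

For the right inequality, induction gives $\|\Pi_{t+1}C_t\Pi_{t+1}\|\le\Lambda$. Indeed, a rank one update raises at most one eigenvalue above $\Lambda$, to at most $\Lambda+1\le2\Lambda$, and step 4 removes it. Each listed direction has $\langle u_j,C_Tu_j\rangle>\Lambda$, while $\operatorname{tr}C_T\le T$. So there are at most $D$ directions.

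Let $u_j$ be appended in round $\tau_j$. Given the history up to that round, its scalar problem is regular. We can pad it to length $T$ by repeating the last input with a noiseless response. With nearly minimax scalar forecasters, the listed directions thus contribute at most $Dr_T$ to the average error, up to an arbitrarily small term.

The remaining total error is

$$\sum_t\mathbb E\|\Pi_t\mu(X_t)\|^2=\mathbb E\sum_t\langle\Pi_t\phi(Y_t),\mu(X_t)\rangle=\mathbb E\langle Z,M\rangle_{\rm HS}.$$

Here $Z,M:\mathcal G\to\mathbb R^T$ have rows $\Pi_t\phi(Y_t)$ and $\mu(X_t)$ respectively. Both have Hilbert–Schmidt norm at most $\sqrt T$.

We claim that $\|Z\|^2\le2\Lambda$. First, $\|Zu_j\|^2=\langle u_j,C_{\tau_j}u_j\rangle\le2\Lambda$. Second, $\|Zv\|^2\le\Lambda\|v\|^2$ when $v$ is orthogonal to all listed directions. Third, if $g$ is such a $v$ or a later direction, then $\langle Zu_j,Zg\rangle=\langle u_j,C_{\tau_j}g\rangle=0$ by the eigenvector property. These three facts prove the claim.

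By (2), $MM^*$ is admissible. Let $E$ project onto its eigenvectors with eigenvalue above $\Lambda$. Lemma 4 bounds both $\Lambda\operatorname{rank}E$ and $\|(I-E)M\|^2_{\rm HS}$ by $8T\rho_D$. Therefore

$$\langle Z,M\rangle_{\rm HS}\le\|EZ\|_{\rm HS}\|M\|_{\rm HS}+\|Z\|_{\rm HS}\|(I-E)M\|_{\rm HS}\le(4+\sqrt8)\,T\sqrt{\rho_D}.$$

The last assertion follows because $\rho_m\to0$ exactly when $\gamma_d\to0$. ■

## 6. Related work

Grünewälder et al. (2012) interpreted conditional embeddings as vector-valued regression. Klebanov et al. (2020) and Park and Muandet (2020) clarified their foundations. The closest optimality results are those of Li et al. (2022; 2024). They assume a Hilbert–Schmidt source condition relative to a given input RKHS, together with eigenvalue and embedding conditions, and obtain lower bounds by reduction to scalar regression. Talwai et al. (2022) and Mollenhauer et al. (2022) study other operator conditions, again within Hilbert spaces. Our classes need no Hilbert structure, and our lower bound can be polynomially larger than the scalar risk. The results are consistent, because a Hilbert–Schmidt bound is stronger than Definition 1.

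Linear estimators are known to be optimal or nearly so in Gaussian models for ellipsoids (Pinsker, 1980), quadratically convex orthosymmetric sets (Donoho et al., 1990) and ellitopes (Juditsky & Nemirovski, 2018). Pathak et al. (2024) treat ellipsoids under random design. The device of a least favorable covariance comes from this literature. What is new here is that Definition 1 makes the set of covariances convex for *every* class, and that rich responses turn the resulting bound into a lower bound for all estimators.

Our leave-one-out argument follows Haussler et al. (1994) and its regression counterparts (Forster & Warmuth, 2002; Mourtada & Rosasco, 2022). The shrunken weights of Theorem 9 are of the kind studied by Forster and Warmuth. For dependent data, Kachaiev et al. (2026) analyze learning from one ergodic trajectory. Raman et al. (2024) show that Schatten balls of finite order are learnable online, while the operator norm ball is not.

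## 7. Examples

We evaluate the rate for three classes. Throughout, $l$ is a vanishing kernel, so that Theorem 6 applies.

**RKHS balls.** Let $\mathcal B$ be the unit ball of an RKHS whose kernel satisfies $k(x,x)\le1$. The admissible matrices are those between $0$ and the Gram matrix, so $K^*$ is the Gram matrix itself. Algorithm 1 is then the uncentered form of the estimator of Song et al. (2009), with $\lambda=1/m$. It is minimax up to a universal constant for every such input kernel, without conditions on eigenvalues.

**Lipschitz functions.** Let $\mathcal B$ consist of the 1-Lipschitz functions bounded by 1 on a complete separable metric space. Let $\delta_d$ be the supremum of the minimum distance among $d$ points, with $\delta_1=\infty$. A vector $v$ is interpolated exactly when $|v_i|\le1$ and $|v_i-v_j|\le\operatorname{dist}(x_i,x_j)$. Hence $\gamma_d=\min(1,\delta_d/\sqrt2)$, which gives the rate on every such space. On $[0,1]^p$ it is $m^{-2/(p+2)}$.

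Admissibility reduces to $K\succeq0$, $K_{ii}\le1$ and $K_{ii}+K_{jj}-2K_{ij}\le\operatorname{dist}(x_i,x_j)^2$. Step 1 of Algorithm 1 is thus a semidefinite program, close to maximum variance unfolding (Weinberger & Saul, 2006).

**Neural networks.** Let $\mathcal B$ consist of the threshold networks $\sum_jc_j1_{H_j}$ on $[0,1]^p$, where the $H_j$ are half-spaces and $\sum_j|c_j|\le1$. A single regression function in this class can be learned with risk $O(\sqrt{p/m})$, by the Rademacher bound for the convex hull of a VC class (see also Barron, 1994). The conditional embedding is much harder to learn.

**Theorem 11** *For this class and a vanishing output kernel, $R_m(\mathcal B,l)\asymp m^{-1/(p+1)}$, with constants depending only on $p$.*

**Proof** It suffices to show that $\gamma_d^2\asymp d^{-1/p}$. Here $h_{\mathbf x}(a)=\max_H|\sum_{x_i\in H}a_i|$.

Any $d$ points in $\mathbb R^p$ admit signs whose sum over every half-space is $O(d^{1/2-1/(2p)})$ in absolute value (Matoušek, 1995; for $p=1$, alternate the signs). Dividing these signs by $\sqrt d$ gives the upper bound.

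For the lower bound we use the Fourier method of discrepancy theory (Beck & Chen, 1987). Take points $x_0,\dots,x_d$ in the cube with mutual distances at least $\delta\asymp d^{-1/p}$. Given a unit vector $(a_1,\dots,a_d)$, let $h=h_{(x_1,\dots,x_d)}(a)$ and put $a_0=-\sum_{i\ge1}a_i$. Then $|a_0|\le h$.

For a unit direction $\omega$, the function $b\mapsto\sum_{i\ge0}a_i1\{\omega\cdot x_i\le b\}$ is bounded by $2h$ and supported on an interval of length at most $\sqrt p$. Apply Plancherel's identity to it and average over $\omega$. With $\hat a(\xi)=\sum_{j\ge0}a_je^{-\mathrm i\xi\cdot x_j}$, this gives

$$\int_{\mathbb R^p}|\hat a(\xi)|^2\,\|\xi\|^{-p-1}d\xi\le Ch^2.$$

Let $\psi$ be a smooth function of unit $L_2$ norm, supported in the ball of radius $1/2$. Then $|\hat\psi(\xi)|^2\le C\|\xi\|^{-p-1}$. Since the translates below do not overlap,

$$\delta^p\le\Big\|\sum_{i\ge0}a_i\,\psi\Big(\frac{\cdot-x_i}{\delta}\Big)\Big\|_{L_2}^2\le C\delta^{p-1}\int|\hat a(\xi)|^2\,\|\xi\|^{-p-1}d\xi.$$

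Hence $h^2\ge c\delta$, as required. ■

Thus the exponent for the embedding deteriorates with the dimension, although the exponent for each conditional expectation separately is at least $1/2$. No neural estimator improves on Algorithm 1 in the worst case by more than a constant factor.

## 8. Conclusion

We have determined the distribution-free minimax risk of conditional embeddings over all symmetric convex classes for vanishing output kernels, and over all such classes containing the function 1 for noncompact kernels. In these settings the weighted sum (1) is rate optimal, and the class serves only to select its kernel.

The theory has several limitations. Its guarantees are worst case, and the lower bound of Theorem 6 uses finitely supported inputs, so learned features may still help on particular distributions. Theorem 7 shows that nonlinear methods can also help when the output features are totally bounded. The convex program in Algorithm 1 is solved anew for each query, and we do not claim that it is tractable for every class. Finally, our dynamical results concern the learning and iteration of conditional embeddings. They do not bound the error of a recursive Bayes update.
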